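# How Many Rollbacks Does Heavy-Tailed SGD Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A run of stochastic gradient descent (SGD) that is disrupted by heavy-tailed noise can be restarted from scratch or rolled back to a checkpoint. We determine what each option is worth for smooth non-convex objectives. For centered noise of tail index $b\in(1,2)$, the best squared gradient norm attainable with $T$ iterations and fewer than $K$ rollbacks is of order $T^{-1/2}(T/K)^{1/b-1/2}$. This holds from $K=1$, which is plain SGD, up to the value of $K$ at which the minimax rate is reached. The upper bound needs only $K-1$ comparisons of the loss and holds with probability $1-e^{-K}$. The lower bound allows every predictable step-size rule, full knowledge of the objective, and unlimited restarts from scratch. Hence multi-start cannot improve the rate, and clipped SGD must clip $\Omega(1/\varepsilon)$ times to reach squared gradient norm $\varepsilon$ at the minimax rate. For symmetric noise with arbitrary tails, we characterize the trade-off up to a logarithm. It is given by the biased-expectation bound of Scaman and Malherbe, with the bias parameter multiplied by $K$.

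## 1 Introduction

Scaman and Malherbe [1] analyzed non-convex SGD through the biased expectation $\mu_s(Z)=\frac1s\ln\mathbb E[e^{sZ}]$. For $s<0$, this operator discounts unlucky runs and remains finite under infinite-variance noise. They used it to bound quantiles of the gradient norm and to explain why running SGD several times is effective.

Their bound holds for every $s<0$ and improves as $|s|$ grows. However, only $|s|\approx1/\varepsilon$ is used to reach precision $\varepsilon$, and larger values describe runs that are luckier than a typical one. An algorithm can produce such runs by undoing its bad steps, as is done after loss spikes in large-scale training [13]. We therefore ask: *how much of the optimism of a negative biased expectation can be realized with a given number of rollbacks?*

We show that $K$ rollbacks multiply the usable bias by $K$, and that essentially no more is possible. For power-law tails this gives the following rates.

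| Noise | Range of $K$ | Best squared gradient norm | Theorems |
|---|---|---|---|
| centered, $1<b<2$ | $K\lesssim T^{\frac{2b-2}{3b-2}}$ | $T^{-1/2}(T/K)^{1/b-1/2}$ | 10, 11 |
| symmetric, $1<b<2$ | $K\le T$ | $T^{-1/2}(T/K)^{1/b-1/2}$ | 11, 13 |
| symmetric, $0<b\le1$ | $K\le T$ | $K^{-1/2}$, up to $\sqrt{\ln(eT/K)}$ | 14 |

Section 2 defines the strategies and the noise measures. Section 3 gives the general bounds, and Section 4 derives the table. The proofs are in the Supplementary Material.

**Related work.** All rates below refer to the squared gradient norm. The endpoints of our trade-off are known.

Plain SGD has rate $T^{-(b-1)/b}$. This was shown in [1] for Lipschitz objectives or symmetric noise, and in [2, 3] under a finite $b$-th moment alone. Fatkhullin, Hübler and Lan [2] proved that it is tight for deterministic non-increasing step sizes, and that the dependence on the failure probability is then polynomial. Clipping and normalization attain the minimax rate $T^{-(2b-2)/(3b-2)}$ [4–7], and nonlinear methods attain $T^{-1/2}$, up to logarithms, under symmetry assumptions [8]. These methods may alter every step. To our knowledge, the number of alterations required has not been studied. Even for $K=1$, our lower bound covers a larger class of step sizes than [2].

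The algorithm we analyze is a classical idea. Steps that raise the loss are rejected in Spall's blocking rule [11] and in line search with random models [12], and rollback is studied for neural networks in [13, 14]. Independent runs are used to boost confidence in [10], and are contrasted with intermediate selection in [15]. Our hard instance builds on the idea of Drori and Shamir [9] of sending each noise vector into an unused coordinate where it raises the objective. Their function is fitted to the step sizes and to noise of constant norm. Ours is self-similar, so one function serves for all jump sizes and all strategies.

**Notations.** For $s>0$ and $Z\ge0$, we write $\mu_{-s}(Z\mid\mathcal F)=-\frac1s\ln\mathbb E[e^{-sZ}\mid\mathcal F]$. Norms are Euclidean. The letters $c,C$ denote positive absolute constants, and $C_b,C_A$ depend only on their subscript. A variable $Y$ is Pareto$(\sigma,b)$ if $\mathbb P(Y\ge y)=(\sigma/y)^b$ for $y\ge\sigma$.

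## 2 Rollback strategies and biased variance

We first describe the methods covered by the lower bounds. Let $(\mathcal F_t)$ be a filtration and $x_0$ a fixed initial point.

**Definition 1** (Strategy and depth). At time $t$, a *strategy* holds an $\mathcal F_t$-measurable iterate $x_t$ and chooses an $\mathcal F_t$-measurable step size $\eta_t\ge0$. It observes $G_t=\nabla f(x_t)+X_t$ and then makes one of three moves, where $X_t$ and the move are $\mathcal F_{t+1}$-measurable. Each iterate has a *depth* $r_t$, with $r_0=0$.

1. *Plain step:* $x_{t+1}=x_t-\eta_tG_t$, and $r_{t+1}=r_t$.
2. *Fresh start:* $x_{t+1}=x_0$, and $r_{t+1}=0$.
3. *Revision:* $x_{t+1}=x_j-\gamma G_j$ for any $j\le t$ and $\gamma\ge0$, and $r_{t+1}=r_j+1$.

The strategy is *short-step* if all the $\eta_t$ and $\gamma$ are at most $1/\beta$, where $\beta$ is the smoothness constant of $f$.

A rollback is a revision with $\gamma=0$. A clipped or normalized step is a revision with $j=t$. Depth never exceeds the total number of revisions, and multi-start SGD has depth zero. A strategy may know $f$ and the law of the noise.

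We measure the noise with the biased variance of [1] and a vector version of their biased mean.

**Assumption 2.** For each $s>0$, there are constants $\sigma_{-s}^2>0$ and $m_{-s}\ge0$ such that, with $w_t=e^{-s\|X_t\|^2}$,
$$\mu_{-s}(\|X_t\|^2\mid\mathcal F_t)\le\sigma_{-s}^2,\qquad \big\|\mathbb E[w_tX_t\mid\mathcal F_t]\big\|\le m_{-s}\,\mathbb E[w_t\mid\mathcal F_t].$$

The noise is *symmetric* if $X_t$ and $-X_t$ have the same law given $\mathcal F_t$. In that case we take $m_{-s}=0$.

**Proposition 3** (Thinning). *Under Assumption 2,*
$$\mathbb E[w_t\mid\mathcal F_t]\ge e^{-s\sigma_{-s}^2},\qquad \mathbb E[1-w_t\mid\mathcal F_t]\le s\sigma_{-s}^2,\qquad \mathbb E[w_t\|X_t\|^2\mid\mathcal F_t]\le\sigma_{-s}^2 .$$

Thus, if each sample is kept with probability $w_t$, at most a fraction $s\sigma_{-s}^2$ is discarded on average, and what remains has second moment at most $\sigma_{-s}^2$. An algorithm that does not know $\nabla f$ cannot compute $w_t$. We show next that watching the loss does as well.

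## 3 Theoretical analysis of SGD with rollbacks

**Setup.** The function $f:\mathbb R^d\to\mathbb R$ is *admissible* if $\nabla f$ is $\beta$-Lipschitz and $f(x_0)-\inf f\le\Delta$. All objectives below are admissible, so $\|\nabla f(x_0)\|^2\le2\beta\Delta$.

---

**Algorithm 1** SGD with rollbacks

**Input:** iterations $T$, step size $\eta$, period $\tau$, tolerance $h$, initial point $x_0$

1. Set the checkpoint $y=x_0$.
2. For $t=0,\dots,T-1$:
   - Set $x_{t+1}=x_t-\eta G_t$.
   - If $\tau$ divides $t+1$: when $f(x_{t+1})>f(y)+h$, roll back by setting $x_{t+1}=y$; otherwise set $y=x_{t+1}$.

---

With $\tau=1$, the algorithm undoes each step that raises the loss by more than $h$.

**Theorem 4** (Undoing spikes). *Under Assumption 2, run Alg. 1 with $\tau=1$, $h>0$ and $\eta\in(0,1/\beta]$, and let $N$ be its number of rollbacks. For every $s>0$,*
$$\mathbb E\left[\frac{\eta\, e^{-s\sigma_{-s}^2}}{4}\sum_{t<T}\|\nabla f(x_t)\|^2+hN\right]\le\Delta+\eta Tm_{-s}^2+T\Big(\frac{\beta\eta^2}{2}+hs\Big)\sigma_{-s}^2 .\tag{1}$$

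Take symmetric noise and $s=\beta\eta^2/h$, and suppose $s\sigma_{-s}^2\le1$. The mean squared gradient norm is then $O(\frac{\Delta}{\eta T}+\beta\eta\sigma_{-s}^2)$. This is the bound of [1, Theorem 8], now for an ordinary expectation.

The loss need not be monitored at every step.

**Theorem 5** (Sparse checkpoints). *There are $c,C$ such that the following holds under Assumption 2. Run Alg. 1 with $T=K\tau$, $h=0$ and $\eta\in(0,1/\beta]$, and let $s>0$ satisfy $\tau s\sigma_{-s}^2\le c$. With probability at least $1-e^{-K}$, at least half of the iterates $x_0,\dots,x_{T-1}$ satisfy*
$$\|\nabla f(x_t)\|^2\le C\left(\frac{\Delta}{\eta T}+\Big(\beta\eta+\frac1\tau\Big)\sigma_{-s}^2+m_{-s}^2\right).\tag{2}$$
*This remains true if the loss values used by the algorithm have arbitrary errors of size at most $\Delta/(2K)$.*

Producing these iterates takes $K-1$ comparisons, and hence fewer than $K$ rollbacks.

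We now show that the biased variance also gives a lower bound. Fix a random variable $Y\ge0$, which represents the size of the noise, and set $\sigma_{-s}^2=\mu_{-s}(Y^2)$. Define
$$\mathcal E(T,K)=\min\left\{\beta\Delta,\ \inf_{0<\eta\le1/\beta}\Big[\frac{\Delta}{\eta T}+\beta\eta\,\sigma^2_{-K\beta\eta^2/\Delta}\Big]\right\}.\tag{3}$$

**Theorem 6** (Main result). *Let $1\le K\le T$ be integers.*

*(i) Suppose that $Y\ge\sigma>0$ almost surely, and let $A=-\ln\mathbb E[e^{-Y^2/\sigma^2}]$. Alg. 1 can be tuned so that the following holds for every admissible $f$ and every symmetric noise with biased variances at most $\sigma_{-s}^2$. With probability at least $1/2$, it uses at most $T$ iterations and fewer than $K$ rollbacks, and visits a point with*
$$\|\nabla f(x_t)\|^2\le C_A\,\mathcal E(T,K).$$

*(ii) For every $Y$, there are an admissible $f$ in dimension $16T^2+1$ and i.i.d. symmetric noise, with $\|X_t\|$ distributed as $Y$, such that the following holds for every short-step strategy. With probability at least $3/4$, every iterate $x_t$ with $t\le T$ and depth less than $K$ satisfies*
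$$\|\nabla f(x_t)\|^2\ge c\,\mathcal E\big(T,K\ln(eT/K)\big).$$

Since $s\mapsto s\sigma_{-s}^2$ is non-decreasing, $\mathcal E(T,KL)\ge\mathcal E(T,K)/L$ for $L\ge1$. The two bounds therefore differ by at most a logarithmic factor. The constant $A$ places no restriction on the tail of $Y$: if $Y$ has median $M$, then $A\le\ln2+M^2/\sigma^2$.

For comparison, the proof of [1, Theorem 17] evaluates the biased variance at $-\beta\eta/(T\varepsilon)$. At precision $\varepsilon=\Delta/(\eta T)$, this is the case $K=1$ of (3).

**Remark 7** (Mini-batches). All our lower bounds also hold if the gradient in $G_t$ is evaluated at an earlier point of the path leading to $x_t$. They thus cover plain mini-batch steps, with $T$ counting samples. See the end of the proof of Lemma 15.

## 4 Application to power-law noise

**Assumption 8.** For some $\sigma>0$ and $b\in(0,2)$, we have $\mathbb P(\|X_t\|>y\mid\mathcal F_t)\le(\sigma/y)^b$ for all $y>0$.

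This tail condition appears in [1, Proposition 16] and is studied for clipping in [16]. It is weaker than $\mathbb E[\|X_t\|^b\mid\mathcal F_t]\le\sigma^b$. The following estimates are close to those of [1, Lemma 20].

**Proposition 9.** *Under Assumption 8, for $s\le\sigma^{-2}$ one can take $\sigma_{-s}^2=C_b\sigma^bs^{b/2-1}$. If moreover $b>1$ and $\mathbb E[X_t\mid\mathcal F_t]=0$, one can take $m_{-s}=C_b\sigma^bs^{(b-1)/2}$.*

Throughout this section, $1\le K\le T$ are integers and $\sigma^2\ge\beta\Delta/T$, so the noiseless term $\beta\Delta/T$ is negligible. Let
$$\varepsilon_b(T,K)=\sigma\sqrt{\frac{\beta\Delta}{T}}\left(\frac TK\right)^{\frac1b-\frac12}.\tag{4}$$

### 4.1 The exact trade-off for centered noise

**Theorem 10.** *Suppose that Assumption 8 holds with $b\in(1,2)$ and that $\mathbb E[X_t\mid\mathcal F_t]=0$. Run Alg. 1 with $T=K\tau$, $h=0$ and $\eta=\Delta/(T\varepsilon_b(T,K))$. With probability at least $1-e^{-K}$, at least half of the iterates satisfy*
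$$\|\nabla f(x_t)\|^2\le C_b\Big(\varepsilon_b(T,K)+\sigma^2(K/T)^{2-2/b}\Big).$$

The first term dominates exactly when
$$K\le K_*:=T\left(\frac{\beta\Delta}{\sigma^2T}\right)^{\frac b{3b-2}},\qquad\text{and}\qquad \varepsilon_b(T,K_*)=\sigma^2\left(\frac{\beta\Delta}{\sigma^2T}\right)^{\frac{2b-2}{3b-2}}=\frac{\beta\Delta}{K_*}.$$
At $K=1$ we recover the rate of [2, 3], and at $K=K_*$ we obtain the minimax rate of [4, 5].

For power laws, both the logarithm and the step-size restriction in Theorem 6(ii) can be removed.

**Theorem 11.** *Let $b\in(1,2)$. There are an admissible $f$ and i.i.d. symmetric noise with Pareto$(\sigma,b)$ norm such that the following holds for every strategy. With probability at least $3/4$, every iterate $x_t$ with $t\le T$ and depth less than $K$ satisfies*
$$\|\nabla f(x_t)\|^2\ge c\min\big\{\beta\Delta,\ (1-1/b)\,\varepsilon_b(T,K)\big\}.$$

For small $\varepsilon$ and $K\le\beta\Delta/\varepsilon$, the number of iterations needed to reach precision $\varepsilon$ is therefore
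$$T\asymp\left(\frac{\sigma\sqrt{\beta\Delta}}{\varepsilon}\right)^{\frac b{b-1}}K^{-\frac{2-b}{2b-2}},\tag{5}$$
with constants depending only on $b$. For $b=3/2$, the index used in the experiments of [1], this is $\varepsilon^{-3}/\sqrt K$. There are three consequences.

- **Multi-start does not improve the rate.** Theorem 11 with $K=1$ covers any number of fresh starts, with any stopping rules and any predictable step sizes.
- **Checkpoints improve confidence and speed together.** Using $K$ independent runs gives failure probability $e^{-\Omega(K)}$ at $K$ times the cost. Using $K$ checkpoints gives such a guarantee while reducing the cost as in (5).
- **Optimal methods must intervene often.** Apply Theorem 11 with $K$ a small multiple of $K_*$. Any strategy that reaches a small precision $\varepsilon$ within a constant multiple of the minimax number of iterations makes $\Omega(\beta\Delta/\varepsilon)$ revisions on some instance. For clipped SGD, this counts the steps on which clipping is active.

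**Remark 12** (Finite moments). Theorem 11 also holds for a symmetric noise with $\mathbb E[\|X_t\|^b\mid\mathcal F_t]\le2\sigma^b$ whose conditional law depends on $\eta_t$. This noise is i.i.d. when the step size is constant. So (5) is also exact under the conditional moment assumption.

### 4.2 Symmetric noise with a mean

Under symmetry, the improvement continues past $K_*$ and reaches the finite-variance rate at $K=T$. By Theorem 11, the following bound is optimal whenever it is below $\beta\Delta$.

**Theorem 13.** *For symmetric noise satisfying Assumption 8 with $b\in(1,2)$, the conclusion of Theorem 6(i) holds with the bound $C_b\,\varepsilon_b(T,K)$.*

### 4.3 Symmetric noise without a mean

When $b\le1$, the attainable precision is determined almost entirely by $K$.

**Theorem 14.** *Let $b\in(0,1]$ and $\sigma^2\ge\beta\Delta/K$. For symmetric noise satisfying Assumption 8, the conclusion of Theorem 6(i) holds with the bound $C_b\,\sigma\sqrt{\beta\Delta/K}$. The conclusion of Theorem 11 holds with the bound*
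$$c\min\left\{\beta\Delta,\ \sigma\sqrt{\frac{\beta\Delta}{K\ln(eT/K)}}\right\}.$$

Let $S=\beta\Delta\sigma^2/\varepsilon^2$ with $\varepsilon$ small. With $O(S)$ rollbacks, $O(S)$ iterations suffice. With $K\ll S$ rollbacks, at least $Ke^{\Omega(S/K)}$ iterations are necessary.

## 5 Conclusion

Negative biased expectations describe what SGD can achieve with a budget of rollbacks. For tail indices in $(1,2)$, this yields the exact trade-off between plain SGD and the minimax rate.

For general tails a logarithmic gap remains. We count stochastic gradients but not the cost of evaluating the loss, and, as in [1], the guarantees concern visited iterates. The lower bounds use high dimension and do not cover momentum or preconditioning.

# Supplementary Material

We write $g_t=\nabla f(x_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $\eta\le1/\beta$, smoothness gives
$$f(x_t-\eta G_t)-f(x_t)\le-\frac\eta2\|g_t\|^2-\eta(1-\beta\eta)\langle g_t,X_t\rangle+\frac{\beta\eta^2}2\|X_t\|^2.\tag{6}$$

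**Proof of Proposition 3.** The first inequality restates the biased variance bound. The second follows from $1-e^{-z}\le z$. The third follows from the second and $ze^{-z}\le1-e^{-z}$, applied to $z=s\|X_t\|^2$. ∎

**Proof of Theorem 4.** Let $D_t$ be the left side of (6), and let $N_t$ be the number of rollbacks in the first $t$ iterations. The increment of $f(x_t)+hN_t$ is exactly $\min\{D_t,h\}$. Since $w_t\in[0,1]$,
$$\min\{D_t,h\}\le w_tD_t+(1-w_t)h.$$
Let $q_t=\mathbb E_t[w_t]$. By (6), Assumption 2 and Proposition 3,
$$\begin{aligned}\mathbb E_t\min\{D_t,h\}&\le-\frac\eta2q_t\|g_t\|^2+\eta q_t\|g_t\|m_{-s}+\Big(\frac{\beta\eta^2}2+hs\Big)\sigma_{-s}^2\\&\le-\frac\eta4e^{-s\sigma_{-s}^2}\|g_t\|^2+\eta m_{-s}^2+\Big(\frac{\beta\eta^2}2+hs\Big)\sigma_{-s}^2,\end{aligned}$$
where we used $\|g_t\|m_{-s}\le\|g_t\|^2/4+m_{-s}^2$. The variables $f(x_t)$ and $\|g_t\|^2$ are bounded, because $f(x_t)\le f(x_0)+th$ and $\|g_t\|^2\le2\beta(f(x_t)-\inf f)$. Taking expectations and summing over $t$ gives (1). ∎

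**Proof of Theorem 5.** We use the Dubins–Savage inequality [17]: a square-integrable martingale $M$, started at zero and with predictable quadratic variation $\langle M\rangle$, satisfies
$$\mathbb P\big(\exists n:\ M_n\ge a\langle M\rangle_n+z\big)\le\frac1{1+az}\qquad(a,z>0).$$

Let $c=e^{-8}/3$. Take i.i.d. uniform variables $U_t$ on $[0,1]$, independent of everything else, and add $U_0,\dots,U_{t-1}$ to $\mathcal F_t$. Set $\zeta_t=\mathbf 1\{U_t\le w_t\}$ and $\tilde X_t=\zeta_tX_t$. Then
$$\mathbb E_t[1-\zeta_t]\le s\sigma_{-s}^2,\qquad\mathbb E_t\|\tilde X_t\|^2\le\sigma_{-s}^2,\qquad\|\mathbb E_t\tilde X_t\|\le m_{-s}.$$

*One block.* Consider the $k$-th block of $\tau$ iterations and condition on the past at its first time $t_0$. The block starts at the checkpoint $y_{k-1}$ and ends, before the comparison, at a point $y_k'$. With all sums taken over the block, define $S_k=\sum\|g_t\|^2$, $J_t=\prod_{t_0\le u<t}\zeta_u$, and
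$$M=-\eta(1-\beta\eta)\sum J_t\langle g_t,\tilde X_t-\mathbb E_t\tilde X_t\rangle.$$
Within the block, $\|J_{t+1}g_{t+1}\|\le2\|J_tg_t\|+\|\tilde X_t\|$. So $M$ is the terminal value of a square-integrable martingale, and $\langle M\rangle\le\eta^2\sigma_{-s}^2S_k$. Call the block *good* if
$$\text{all }\zeta_t=1,\qquad\sum\|\tilde X_t\|^2\le\frac{\tau\sigma_{-s}^2}c,\qquad M\le\frac\eta8S_k+\frac{8\eta\sigma_{-s}^2}c .$$
Each condition fails with probability at most $c$. This follows, respectively, from a union bound, Markov's inequality, and the Dubins–Savage inequality with $a=1/(8\eta\sigma_{-s}^2)$.

On a good block, sum (6) and use $\|g_t\|m_{-s}\le\|g_t\|^2/8+2m_{-s}^2$ to obtain
$$f(y_k')-f(y_{k-1})\le-\frac\eta4S_k+H,\qquad H=\frac{8\eta\sigma_{-s}^2}c+2\eta\tau m_{-s}^2+\frac{\beta\eta^2\tau\sigma_{-s}^2}{2c}.$$

*All blocks.* Even with the permitted errors in the loss, every block satisfies
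$$f(y_k)\le\min\{f(y_k'),f(y_{k-1})\}+\Delta/K.$$
Telescoping gives $\frac\eta4\sum_{k\text{ good}}S_k\le2\Delta+KH$.

Let $n_{\rm bad}$ be the number of blocks that are not good. Each block is bad with conditional probability at most $e^{-8}$, so $\mathbb E[e^{8n_{\rm bad}}]\le2^K$. Hence $\mathbb P(n_{\rm bad}\ge K/4)\le2^Ke^{-2K}\le e^{-K}$.

Outside this event, at least $3T/4$ iterates lie in good blocks. At most $T/4$ of them can satisfy $\|g_t\|^2>16(2\Delta+KH)/(\eta T)$. This proves (2). ∎

**Proof of Theorem 6(i).** If $\mathcal E(T,K)=\beta\Delta$, the point $x_0$ suffices. Otherwise, let $B(\eta)$ denote the bracket in (3), choose $\eta$ with $B(\eta)\le2\mathcal E(T,K)$, and put $s=K\beta\eta^2/\Delta$.

If $s>\sigma^{-2}$, replace $\eta$ by $\eta_*=\sigma^{-1}\sqrt{\Delta/(K\beta)}<\eta$, for which $s=\sigma^{-2}$. Since $K\le T$ and all biased variances of $Y$ are at least $\sigma^2$,
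$$B(\eta_*)\le\frac\Delta{\eta_*K}+\beta\eta_*A\sigma^2=(1+A)\beta\eta_*\sigma^2\le(1+A)B(\eta).\tag{7}$$
In either case we now have $s\sigma_{-s}^2\le A$ and $B:=B(\eta)\le2(1+A)\mathcal E(T,K)$.

Let $T'=\lfloor\Delta/(8\eta B)\rfloor$, which is at most $T$. If $T'=0$, then $B>\beta\Delta/8$ and again $x_0$ suffices. Otherwise $T'\ge\Delta/(16\eta B)$. Run Alg. 1 for $T'$ iterations with $\tau=1$ and $h=16\Delta/K$. Since $hs=16\beta\eta^2$, Theorem 4 gives
$$\mathbb E\Big[\frac{\eta e^{-A}}4\sum_{t<T'}\|g_t\|^2+hN\Big]\le\Delta+17\,T'\eta B\le4\Delta.$$
By Markov's inequality, with probability at least $1/2$ both terms inside the expectation are less than $16\Delta$. Then $N<K$ and $\frac1{T'}\sum_{t<T'}\|g_t\|^2\le1024\,e^AB$. ∎

**The hard instance.** All lower bounds use the same construction, with a parameter $\Theta\ge1/\beta$. A noise jump of size $r$ places the iterate on a ramp of height about $\beta r^2$, and descending that ramp takes a total step size of at least $\Theta$.

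Let $\chi(u)=\int_u^\infty(1-\operatorname{dist}(y,[0,1]))_+\,dy$. Then $0\le\chi\le2$, $|\chi'|\le1$, $|\chi''|\le1$ almost everywhere, and $\chi'=-1$ on $[0,1]$.

Let $\psi$ vanish outside $[1,9]$ and equal $1$ on $[2,8]$. Set $\psi(v)=2(v-1)^2$ on $[1,\frac32]$, $\psi(v)=1-2(2-v)^2$ on $[\frac32,2]$, and $\psi(v)=\psi(10-v)$ on $[8,9]$. Then $\psi$ is $C^1$, with $|\psi'|\le2$ and $|\psi''|\le4$ almost everywhere.

With $\ell=\sqrt{\beta\Theta}\ge1$ and $j\in\mathbb Z$, define
$$\phi_j(v,u)=16^j\,\psi\Big(\frac{|v|}{4^j}\Big)\chi\Big(\frac u{4^j\ell}\Big),\qquad\Phi(v_0,u_0,v_1,u_1)=\sum_{j\text{ even}}\phi_j(v_0,u_0)+\sum_{j\text{ odd}}\phi_j(v_1,u_1).$$
The derivatives $\partial_{vv},\partial_{vu},\partial_{uu}$ of $\phi_j$ are bounded by $8,2,1$, so $\phi_j$ is $10$-smooth. Terms of equal parity are supported on disjoint strips $4^j\le|v|\le9\cdot4^j$. Moreover, $\phi_j\le2v^2$ and $\|\nabla\phi_j\|\le5|v|$, so each sum is $C^1$ across $v=0$, with zero gradient there. Hence $\Phi$ is non-negative and $10$-smooth, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

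Let $n=4T^2$ and $D=\sqrt{\Theta\Delta/2}$. On $\mathbb R\times(\mathbb R^4)^n$, take $x_0=0$ and
$$f(\omega,z^1,\dots,z^n)=\frac\Delta2\chi\Big(\frac\omega D\Big)+\frac\beta{10}\sum_{i=1}^n\Phi(z^i).$$
This function is admissible, since $f\ge0$, $f(0)\le\Delta$ and $\Delta/(2D^2)=1/\Theta\le\beta$.

Call $z^i$ the $i$-th *cell*, and let $e_i$ be the unit vector $(1,0,1,0)/\sqrt2$ in that cell. The noise is $X_t=\xi_tY_te_{I_t}$, where $\xi_t$ is a uniform sign, $I_t$ is uniform on $\{1,\dots,n\}$, and $Y_t$ is a copy of $Y$. These are independent of each other and of $\mathcal F_t$. The indices $I_0,\dots,I_{T-1}$ are distinct with probability at least $7/8$.

A *window* consists of disjoint sets $P,V\subset\{0,\dots,T-1\}$ and weights $(\gamma_t)_{t\in P\cup V}$ such that:

- $P$ is a union of at most $K$ integer intervals, and $\gamma_t=\eta_t$ on $P$;
- $|V|\le K$, and on $V$ the weights are arbitrary permitted step sizes.

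Its *length* is $\sum\gamma_t$ and its *cost* is $\beta\sum\gamma_t^2Y_t^2$. It is *lucky* if its length exceeds $\Theta$ and its cost is less than $\Delta$.

**Lemma 15.** *If the $I_t$ are distinct and no window is lucky, then every iterate $x_t$ with $t\le T$ and depth less than $K$ satisfies $\|\nabla f(x_t)\|^2\ge\Delta/(12800\,\Theta)$.*

*Proof.* Trace the moves leading to $x_t$ back to time $0$ or to a fresh start. This gives times $t_1<\dots<t_{q+1}=t$, with $x_{t_1}=0$ and $x_{t_{i+1}}=x_{t_i}-\gamma_{t_i}G_{t_i}$. Fewer than $K$ of these $q$ steps are revisions. The others have $t_{i+1}=t_i+1$ and $\gamma_{t_i}=\eta_{t_i}$. So every terminal segment of this path is a window.

Suppose first that the whole path has length at most $\Theta$. The coordinate $\omega$ receives no noise, and on $[0,D]$ it moves at speed $\Delta/(2D)=D/\Theta$. It therefore stays in $[0,D]$, and $(\partial_\omega f(x_t))^2=\Delta/(2\Theta)$.

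Otherwise, let $W$ be the shortest terminal segment of length greater than $\Theta$. Its cost is at least $\Delta$. Fix $k\in W$ with $r=\gamma_kY_k>0$. Along the path, cell $I_k$ stays at zero until step $k$, which moves it to $\pm(r,0,r,0)/\sqrt2$. It receives no further noise.

Choose $j$ with $2\cdot4^j\le r/\sqrt2\le8\cdot4^j$, and consider the plane of this cell that has the parity of $j$. At points $(v,u)$ with $|v|=r/\sqrt2$ and $0\le u\le4^j\ell$, the gradient of $f$ in this plane is the constant vector
$$\Big(0,\,-\frac{\beta4^j}{10\,\ell}\Big).\tag{8}$$
By minimality of $W$, the steps after $k$ have total length at most $\Theta$. So $v$ stays fixed and $0\le u\le\Theta\beta4^j/(10\ell)=4^j\ell/10$. This cell therefore contributes at least
$$\frac{\beta\,16^j}{100\,\Theta}\ge\frac{\beta\gamma_k^2Y_k^2}{12800\,\Theta}$$
to $\|\nabla f(x_t)\|^2$. The cells are distinct, so summing over $k\in W$ proves the lemma.

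If gradients are evaluated at earlier points of the path, as in Remark 7, their component in this plane is either zero or (8), and their $\omega$-component in the first case is unchanged. The same argument applies. ∎

It remains, in each lower bound, to choose $\Theta$ so that a lucky window exists with probability at most $1/8$.

**Proof of Theorem 6(ii).** Let $K'=K\ln(eT/K)$, $\lambda=K'/\Delta$, $\varepsilon=\mathcal E(T,K')$ and $\Theta=20\Delta/\varepsilon$. We use only two facts about $\varepsilon$. First, $0<\varepsilon\le\beta\Delta$, so $\Theta\ge1/\beta$. Second, by (3),
$$\mathbb E\big[e^{-\lambda\beta\gamma^2Y^2}\big]\le e^{K'/T-\lambda\varepsilon\gamma}\quad\text{for every permitted step size }\gamma.\tag{9}$$

Set $Q_t(\gamma)=\exp(\lambda\varepsilon\gamma/2-\lambda\beta\gamma^2Y_t^2)$. Since $\eta_t$ is $\mathcal F_t$-measurable, $\mathbb E_tQ_t(\eta_t)\le e^{K'/T}$.

To handle revisions, round $\gamma$ down to the grid $\{2j/(\lambda\varepsilon):j=0,1,\dots\}$. Applying (9) at each permitted grid point gives
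$$\mathbb E_t\sup_\gamma Q_t(\gamma)\le\sum_{j\ge0}e^{j+1}e^{K'/T-2j}\le5e^{K'/T}.$$

For fixed disjoint sets $P,V$ with $|V|\le K$, it follows that
$$\Pi(P,V)=\prod_{t\in P}Q_t(\eta_t)\prod_{t\in V}\sup_\gamma Q_t(\gamma)$$
has expectation at most $5^Ke^{K'}\le e^{3K'}$. A lucky window on $(P,V)$ forces $\Pi(P,V)\ge e^{\lambda\varepsilon\Theta/2-\lambda\Delta}=e^{9K'}$.

The pair $(P,V)$ is determined by three sets of size at most $K$: the left and right endpoints of the maximal intervals of $P$, and $V$. There are thus at most $(eT/K)^{3K}=e^{3K'}$ pairs. By Markov's inequality and a union bound, a lucky window exists with probability at most $e^{-3K'}<1/8$. Lemma 15 concludes the proof. ∎

**Proof of Proposition 9.** Let $q_t=\mathbb E_t[w_t]$. With conditional probability at least $1/2$ we have $\|X_t\|\le2^{1/b}\sigma$. Hence $q_t\ge\frac12\exp(-4^{1/b})$ for $s\le\sigma^{-2}$. Also,
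$$1-q_t=\int_0^\infty\mathbb P(s\|X_t\|^2>z\mid\mathcal F_t)\,e^{-z}dz\le\Gamma(1-b/2)(s\sigma^2)^{b/2}.$$
The first claim follows from $-\ln q_t\le(1-q_t)/q_t$.

For centered noise with $b>1$, integrating the tail bound gives
$$\|\mathbb E_t[w_tX_t]\|=\|\mathbb E_t[(1-w_t)X_t]\|\le\mathbb E_t\min\{s\|X_t\|^3,\|X_t\|\}\le\Big(\frac3{3-b}+\frac1{b-1}\Big)\sigma^bs^{\frac{b-1}2}.$$
Dividing by $q_t$ proves the second claim. ∎

**Proof of Theorem 10.** We have $\eta\le1/\beta$ because $\sigma^2\ge\beta\Delta/T$. Take $s=c_b\sigma^{-2}\tau^{-2/b}$, with $c_b\in(0,1]$ small enough that Proposition 9 gives $\tau s\sigma_{-s}^2\le c$. The same proposition gives
$$\sigma_{-s}^2\le C_b\sigma^2\tau^{2/b-1},\qquad m_{-s}^2\le C_b\sigma^2\tau^{2/b-2}.$$
Substitute these in (2) and use $\Delta/(\eta T)=\beta\eta\sigma^2\tau^{2/b-1}=\varepsilon_b(T,K)$. ∎

**Proof of Theorem 11 and Remark 12.** Define
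$$p=\frac b{b-1},\qquad\rho=\sqrt{\frac\Delta{K\beta}},\qquad\eta_*=\frac\rho\sigma,\qquad a_t=\min\Big\{\frac{\eta_t}{\eta_*},1\Big\},$$
and take $\Theta=\max\{1/\beta,\ 10p\,\eta_*K^{1/b}T^{1/p}\}$. Call $t$ a *spike* if $\eta_tY_t\ge\rho$. We use only two properties of the Pareto law:
$$Y_t\ge\sigma,\qquad\mathbb P(t\text{ is a spike}\mid\mathcal F_t)=a_t^b.\tag{10}$$

*Stretches between spikes.* Cut $\{0,\dots,T-1\}$ after each spike, and call the resulting intervals *stretches*. The *mass* of a stretch is the sum of its $a_t$. Let $\Sigma\le T^p$ be the sum of the $p$-th powers of the masses.

Let $L_t$ be the mass accumulated in the stretch containing $t$, up to and including $t$. This variable is $\mathcal F_t$-measurable, so (10) gives
$$\mathbb E\sum_ta_t^bL_t^p=\mathbb E\sum_{t\text{ spike}}L_t^p\le\mathbb E\Sigma.$$
On the other hand, $\Sigma=\sum_t[L_t^p-(L_t-a_t)^p]\le p\sum_ta_tL_t^{p-1}$. By Hölder's inequality and $(p-1)b=p$,
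$$\mathbb E\Sigma\le pT^{1/p}\Big(\mathbb E\sum_ta_t^bL_t^p\Big)^{1/b}\le pT^{1/p}(\mathbb E\Sigma)^{1/b}.$$
Therefore $\mathbb E\Sigma\le p^pT$, and $\Sigma\le8p^pT$ with probability at least $7/8$. We work on this event.

*No window is lucky.* Consider a window of cost less than $\Delta$, so that $\sum\gamma_t^2Y_t^2<K\rho^2$. Its set $P$ has at most $K$ intervals and contains fewer than $K$ spikes, so it meets at most $2K$ stretches. By Hölder's inequality,
$$\sum_{t\in P}a_t\le(2K)^{1/b}\Sigma^{1/p}\le8pK^{1/b}T^{1/p}.$$
Since $Y_t\ge\sigma$, every $\gamma\ge0$ satisfies $\gamma\le\min\{\gamma,\eta_*\}+\eta_*\gamma^2Y_t^2/\rho^2$. Using $K\le T$, the length of the window is at most
$$\eta_*\Big(\sum_{t\in P}a_t+|V|+K\Big)\le10p\,\eta_*K^{1/b}T^{1/p}\le\Theta.$$
Lemma 15 now proves the theorem, because $\Delta/\Theta=\min\{\beta\Delta,\ \varepsilon_b(T,K)/(10p)\}$.

For Remark 12, change the conditional law of $Y_t$. If $0<\eta_t\le\eta_*$, let $Y_t=\rho/\eta_t$ with probability $a_t^b$. In all other cases, let $Y_t=\sigma$. Then (10) holds and $\mathbb E_t[Y_t^b]\le2\sigma^b$. Lemma 15 is a pathwise statement, so the proof is unchanged. ∎

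**Proof of Theorem 13.** Let $Y$ be Pareto$(\sigma,b)$. It stochastically dominates $\|X_t\|$ given $\mathcal F_t$, so Theorem 6(i) applies with $A$ depending only on $b$.

In (3), take $\eta=\Delta/(T\varepsilon_b(T,K))\le1/\beta$. Then $s=K\beta\eta^2/\Delta=\sigma^{-2}(K/T)^{2/b}\le\sigma^{-2}$. Proposition 9, applied to $Y$, gives $\sigma_{-s}^2\le C_b\sigma^2(T/K)^{2/b-1}$. Hence $\mathcal E(T,K)\le C_b\,\varepsilon_b(T,K)$. ∎

**Proof of Theorem 14.** Again let $Y$ be Pareto$(\sigma,b)$. The step size $\eta_*=\sigma^{-1}\sqrt{\Delta/(K\beta)}$ is at most $1/\beta$, and the computation in (7) gives $\mathcal E(T,K)\le(1+A)\sigma\sqrt{\beta\Delta/K}$. The upper bound follows from Theorem 6(i).

For the lower bound, we claim that $-\ln\mathbb E[e^{-sY^2}]\ge\sigma\sqrt s/2$ for all $s>0$. If $s\ge\sigma^{-2}$, this follows from $Y\ge\sigma$. If $s<\sigma^{-2}$, then since $b\le1$,
$$-\ln\mathbb E[e^{-sY^2}]\ge\mathbb E[1-e^{-sY^2}]\ge(1-e^{-1})(\sigma\sqrt s)^b\ge\tfrac12\sigma\sqrt s .$$
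Consequently (9) holds for every $\gamma\ge0$, with
$$\varepsilon=\min\Big\{\beta\Delta,\ \tfrac12\sigma\sqrt{\beta\Delta/K'}\Big\},\qquad K'=K\ln(eT/K).$$
The proof of Theorem 6(ii), with this $\varepsilon$ and all non-negative step sizes permitted, gives the result. ∎
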